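# What Learned Embeddings Can Recover under Misaligned Aggregation in Vertical Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated edge learning (VFEEL), $K$ devices embed their views of a target, and a server predicts a label from the over-the-air sum of the embeddings. Gain misalignment is usually counted as a distortion for power control to reduce. However, the embeddings are trainable and might learn to avoid it. In this paper, we determine how far this is possible for every label to which no single view is dominant. First, we prove that arbitrary embeddings of width $d=o(K)$ face two losses, at any signal-to-noise ratio (SNR). Only the part of the label lying in $O(d)$ leading eigendirections of an explicit matrix can be recovered. Within that part, an interaction among $q$ views keeps at most a fraction $\rho^q$ of its variance, where $\rho=(\mathbb EA)^2/\mathbb EA^2$ for the effective gain $A$. If the server knows all gains, the same holds with $d\log(1+\mathrm{SNR})$ in place of $d$. Then, we construct a spectral embedding that attains this limit. This determines the optimal regression risk and recognition accuracy to any fixed tolerance, up to a constant factor in width.

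## I. Introduction

Edge perception networks combine complementary views of a common target. VFEEL lets each device keep its view and upload only an embedding, and over-the-air computation (AirComp) adds the embeddings in the channel. In the framework of Cao et al. [1], device $k$ enters this sum with an effective gain $A_k$, and the convergence bound charges an alignment error $\sum_k(A_k-1)^2$.

That charge is the same for all normalized embeddings. Yet an embedding, unlike a gradient in horizontal learning, is a code that training is free to choose. With perfect alignment and small enough noise, one real coordinate can carry all the views in positional notation, so every label can be represented. We ask what remains of this freedom under misalignment. *Which labels can the network still predict, at what width, and with which embeddings?*

### A. Related Work

The analysis in [1] and its extension to view selection [2] give upper bounds on the effect of aggregation error on training. Chen, Letaief, and Huang [3] analyze recognition with averaged Gaussian-mixture features. These works do not optimize over all embeddings.

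Functions of the form $\phi(\sum_k\psi_k(x_k))$ are called nomographic. Their computation over noisy and fading channels is studied in [4], [5], and limits of continuous encoders in [6]. The closest precursor of our formula is due to Mergen and Tong [7], who showed that fading inflates the asymptotic variance of type-based multiple access by $1/\rho$. This concerns one particular scheme and first-order statistics of the views. Davoodi and Jafar [8] showed that channel uncertainty with a bounded density defeats signal alignment, at the level of degrees of freedom. We know of no earlier matching bounds for general non-additive labels.

Several of our tools are borrowed. Hoeffding decompositions, random restrictions, and the noise-stability weights $\rho^q$ are standard [9]. Our matrix $G$ is a discrete version of the active-subspace matrix [10]. The proofs also use the leverage-score exchange argument of [11], decoupling [12], and Appell polynomials [13].

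### B. Contribution

- **Limit for Arbitrary Embeddings:** We show that a narrow network sees the label only through an explicit truncated and attenuated version of it (Theorem 1). No continuity or particular architecture is assumed.
- **Spectral Embedding:** We recover this version of the label from the leading eigenvectors of $G$ (Theorem 2). The embedding does not depend on the gain distribution, and the server needs no knowledge of the realized gains.
- **Optimal Regression and Recognition:** The two bounds match for both tasks, including recognition from dependent views (Theorem 3).
- **Width Thresholds:** For pairwise interactions of range $w$, the optimal risk has three levels, $1$, $1-\rho^2$, and $0$, separated at widths of order $K/w$ and $K$ (Proposition 1).

## II. System Model

### A. Embedding Aggregation

Device $k$ holds a view $X_k$ in a finite set $\mathcal X_k$, each element of which has positive probability. No constant below depends on the sizes of these sets. Sensing noise is treated as part of the view. For arbitrary embeddings $\psi_k:\mathcal X_k\to\mathbb R^d$, the server receives
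$$R=\sum_{k=1}^K A_k\psi_k(X_k)+Z,\qquad Z\sim\mathcal N(0,\sigma^2I_d),\quad\sigma>0. \tag{1}$$
The gains, the noise, and the data are mutually independent. In the notation of [1], $A_k=h_k\sqrt{p_k/\eta}$. As there, a device uses its channel knowledge only to scale its embedding.

The server applies a measurable *head* $\phi$ to an observation $O$. A *blind* head has $O=R$, as in [1]. An *aware* head has $O=(R,A_1,\dots,A_K)$. Define the SNR and the *effective width* by
$$\Gamma=\frac{\sum_k\mathbb E\|A_k\psi_k(X_k)\|^2}{d\sigma^2},\qquad D=\begin{cases}d&\text{(blind)},\\ d\log(1+\Gamma)&\text{(aware)}.\end{cases}$$

### B. Learning Tasks

Let $P$ be the product of the marginal laws of the views. All expectations take $X\sim P$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. A task is specified by a function $f$ of the views with values in $\mathbb R^M$.

In *regression*, the views are independent, $f$ is the regression function, and the risk is $\|f-\phi(O)\|_2^2$.

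In *recognition*, there are $M$ classes, and class $y$ occurs together with views $x$ with probability $f^{(y)}(x)P(x)$. The views may then be dependent. The best head has accuracy
$$\mathrm{Acc}(O)=\mathbb E\max_y\mathbb E[f^{(y)}\mid O].$$

## III. Performance Limit of Misaligned VFEEL

### A. Basic Assumptions

**Assumption 1 (Residual Misalignment).** The gains are independent copies of a variable $A\in[-1,1]$. Its law dominates $\gamma$ times Lebesgue measure on an interval of length $\ell$, for some $\gamma,\ell>0$.

For example, the power rule of [1, Lemma 3], with its parameters held fixed and common to all devices, gives $A=\min\{h^2/(c_1h^2+c_2),\,c_3h\}$ with $c_1\ge1$. This satisfies Assumption 1 under Rayleigh fading.

**Assumption 2 (No Dominant View).** For all $k$ and all $x,x'\in\mathcal X_k$,
$$\mathbb E\|f(x,X_{-k})-f(x',X_{-k})\|^2\le L^2/K.$$

This covers Lipschitz functions of normalized sums of bounded features, as well as interaction models such as that of Section V. It also covers classes under which the views are independent with relative densities $1+O(K^{-1/2})$.

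Throughout, $C$ denotes a constant depending only on $L$, $M$, and the law of $A$. Put
$$\lambda=\frac{\mathbb EA}{\mathbb EA^2},\qquad \rho=\frac{(\mathbb EA)^2}{\mathbb EA^2}<1,\qquad u(a)=1-\lambda a .$$
Then $\mathbb E[Au(A)]=0$ and $\mathbb Eu(A)^2=1-\rho=\min_t\mathbb E(tA-1)^2$. Thus $1-\rho$ is the per-device alignment error of [1] after the best rescaling.

### B. Interaction Spectrum of the Label

For each device, choose an orthonormal basis of the mean-zero functions on $\mathcal X_k$. Let $n=\sum_k(|\mathcal X_k|-1)$. Let $\chi_k(x)\in\mathbb R^n$ list the basis values at $x$ in block $k$ and vanish in the other blocks. Writing $\chi_k=\chi_k(X_k)$, we have $\sum_k\mathbb E\chi_k\chi_k^\top=I_n$. For a tensor $T$ of order $q$, define
$$\mathcal I_q(T)=\frac1{\sqrt{q!}}\sum_{k_1,\dots,k_q\ \mathrm{distinct}}\langle T,\chi_{k_1}\otimes\cdots\otimes\chi_{k_q}\rangle .$$
Define $\tilde{\mathcal I}_q(T)$ in the same way with $\lambda A_k\chi_k$ in place of $\chi_k$.

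The Hoeffding decomposition of a scalar $f$ is
$$f=\sum_{S\subseteq\{1,\dots,K\}}f_S=\sum_{q\ge0}\mathcal I_q(f_q).$$
Here $f_q$ is symmetric and vanishes when two indices lie in the same block. It collects the interactions among exactly $q$ views. Different orders are orthogonal. Since $\mathbb E[\lambda A]=\mathbb E(\lambda A)^2=\rho$,
$$\|\tilde{\mathcal I}_q(T)\|_2^2\le\rho^q\|T\|^2,\qquad \mathbb E[f\,\tilde{\mathcal I}_q(T)]=\rho^q\langle f_q,T\rangle, \tag{2}$$
where tensors carry the Frobenius norm.

Let $F_q$ be $f_q$ arranged as an $n\times n^{q-1}$ matrix, and set
$$G=\sum_{q\ge1}qF_qF_q^\top .$$
For vector-valued $f$, we sum $G$ and all squared norms over the components.

Let $\mathbb E_k$ average over $X_k$. Then $f-\mathbb E_kf=\sum_q\sqrt q\,\mathcal I_{q-1}(F_q^\top\chi_k)$, so Assumption 2 gives
$$\chi_k(x)^\top G\chi_k(x)=\mathbb E\big[\|f-\mathbb E_kf\|^2\mid X_k=x\big]\le \frac{L^2}K,\qquad \operatorname{tr}G=\sum_qq\|f_q\|^2\le L^2. \tag{3}$$

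For $\vartheta>0$, let the columns of $U$ be orthonormal eigenvectors for all eigenvalues of $G$ above $\vartheta$. Their number satisfies $r(\vartheta)\le L^2/\vartheta$. With $\Pi=UU^\top$, define the *visible label* $f^\vartheta$ and its associated risk and accuracy:
$$f^\vartheta=\sum_{q\ge0}\tilde{\mathcal I}_q(\Pi^{\otimes q}f_q),$$
$$\mathcal R(\vartheta)=\sum_{q\ge1}\Big(\|f_q\|^2-\rho^q\|\Pi^{\otimes q}f_q\|^2\Big),\qquad \mathcal A(\vartheta)=\mathbb E\max_y (f^{\vartheta})^{(y)}. \tag{4}$$

### C. Aggregation Analysis

We study how one group of devices is masked by the interference of another. Fix $0<\beta\le1/2$. Independently place each device in a set $I$ with probability $\beta$, in a set $J$ with probability $\beta$, and *outside* otherwise.

For $k\in I$, generate the view by drawing two independent *candidates* $x_k^+,x_k^-$ from its law and a uniform sign $s_k$, and setting $X_k=x_k^{s_k}$. Put $\Delta_k=\psi_k(x_k^+)-\psi_k(x_k^-)$.

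For a set $S$, let $N_S=\sum_{j\in S}A_j\psi_j(X_j)+Z$. Let $W_J=(A_j)_{j\in J}$ for an aware head, and let $W_J$ be empty for a blind head. Then $O$ is a function of the outside views and gains together with
$$O'=\big(N_{I\cup J},\,(A_k)_{k\in I},\,W_J\big).$$

Write $\mathsf H(p,v)=\int(\sqrt{p(\nu)}-\sqrt{p(\nu+v)})^2d\nu$, and let $p_J$ be the density of $N_J$ given $W_J$. The *exposure* of device $k\in I$ is
$$e_k=\mathbb E_{A_k,W_J}\,\mathsf H(p_J,A_k\Delta_k).$$
It depends only on $J$ and on the candidates of device $k$.

**Lemma 1 (Total Exposure).** *Averaged over the split and the candidates, $\mathbb E\sum_{k\in I}e_k\le CD$.*

*Proof:* See Appendix A.

**Lemma 2 (Invisibility of the Misalignment Residual).** *Fix the split and the candidates. For all real $c_k$,*
$$\Big\|\mathbb E\Big[\sum_{k\in I}c_ku(A_k)s_k\,\Big|\,O'\Big]\Big\|_2^2\le C\sum_{k\in I}c_k^2e_k .$$

*Proof:* See Appendix B.

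### D. Converse Analysis

**Theorem 1 (Limit for Arbitrary Embeddings).** *Under Assumptions 1 and 2, for all embeddings and all $\vartheta\ge1/K$,*
$$\big\|\mathbb E[f-f^\vartheta\mid O]\big\|_2\le C(D\vartheta)^{1/4}. \tag{5}$$
*Consequently, every head has regression risk at least $\mathcal R(\vartheta)-C(D\vartheta)^{1/4}$ and recognition accuracy at most $\mathcal A(\vartheta)+C(D\vartheta)^{1/4}$.*

*Proof:* See Appendix C.

**Remark 1.** Formula (4) separates two losses. The projection $\Pi$ is the price of limited width, and it diminishes as the network widens. The factor $\rho^q$ is the price of misalignment, and it persists while $D=o(K)$. Indeed, taking $\vartheta=1/K$ shows that the risk is at least
$$\sum_{q\ge1}(1-\rho^q)\|f_q\|^2-C(D/K)^{1/4}.$$
The bound applies to the output of any training procedure, evaluated on fresh data and gains. The loss is greatest for interactions among many views, which are the reason for fusing views in the first place.

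## IV. Joint Embedding and Head Optimization

### A. Problem Formulation

Given a budget $D_0$, we minimize the regression risk, or maximize the recognition accuracy, over all embeddings, SNRs, and blind or aware heads with $D\le D_0$. We call this problem (P1). The solution below assumes that $f$ is known.

### B. Spectral Embedding

Define
$$\psi_k(x)=U^\top\chi_k(x)\in\mathbb R^{r(\vartheta)}, \tag{6}$$
multiplied by a common factor that sets the SNR. If $r(\vartheta)=0$, nothing is sent.

**Theorem 2 (Achievability).** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $b$, depending only on $\epsilon$, $L$, $M$, and the law of $A$, with the following property. If $K\vartheta\ge b$ and $\Gamma\ge b$, the embedding (6) admits a blind polynomial head with*
$$\|\phi(R)-f^\vartheta\|_2\le\epsilon,\qquad \|f-\phi(R)\|_2^2\le\mathcal R(\vartheta)+\epsilon .$$

*Proof:* See Appendix D.

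### C. Overall Design

**Theorem 3 (Optimality).** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $B$, depending only on $\epsilon$, $L$, $M$, and the law of $A$, with the following property. For each budget $1\le D_0\le K/B^2$ there is a threshold $\vartheta$ with $r(\vartheta)\le L^2BD_0$ such that:*

1. *Every design feasible for (P1) has risk at least $\mathcal R(\vartheta)-\epsilon$ and accuracy at most $\mathcal A(\vartheta)+\epsilon$.*
2. *The embedding (6), with a blind head and any SNR $\Gamma\ge B$, attains risk at most $\mathcal R(\vartheta)+\epsilon$ and accuracy at least $\mathcal A(\vartheta)-\epsilon$.*

*Proof:* See Appendix E.

**Remark 2.** The dependence of the aware effective width on the SNR cannot be removed. Suppose that $X_k=\pm1$ and $A\ge a_0>0$, and take $d=1$ and $\psi_k(x)=(1+2/a_0)^{-k}x$. Successive cancellation recovers all views whenever $|Z|<\frac{a_0}2(1+2/a_0)^{-K}$. An aware head can therefore recover every label with high probability at $D=O(K)$.

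## V. Analytical Example

In place of simulations, we evaluate the limits for one family of labels. Place $K$ devices on a ring, with independent uniform views $X_k=\pm1$. For $1\le w<K/2$, let
$$f=\frac1{\sqrt{Kw}}\sum_{k\in\mathbb Z_K}\sum_{j=1}^wX_kX_{k+j}.$$
This label has variance one and satisfies Assumption 2 with $L^2=8$.

**Proposition 1.** *Let Assumption 1 hold with $A>0$ almost surely, and let $K,\Gamma\to\infty$. The optimal risk of width-$d$ networks with blind heads tends to*
$$\begin{cases}1,& d=o(K/w),\\ 1-\rho^2,& K/w=o(d)\ \text{and}\ d=o(K),\\ 0,& d\ge K.\end{cases}$$

*Proof:* Let $Q$ be the adjacency matrix joining devices at distance at most $w$. Then $f_2=Q/\sqrt{2Kw}$, $G=Q^2/(Kw)$, and $\operatorname{tr}G=2$.

Since $G\preceq(4w/K)I$, the choice $\vartheta=4w/K$ gives $\Pi=0$. Theorem 1 proves the first case.

In the second case $w\to\infty$, and the lower bound is in Remark 1. The eigenvalues of $Q$ are $\mu_j=2\sum_{l=1}^w\cos(2\pi jl/K)$, and $|\mu_j+1|\le K/(2|j|)$ for $0<|j|\le K/2$. Take $\vartheta=2/d$, so that $r(\vartheta)\le d$ and $K\vartheta\to\infty$. Then
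$$1-\|\Pi^{\otimes2}f_2\|^2\le\frac12\sum_j\min\Big\{\vartheta,\frac{\mu_j^2}{Kw}\Big\}\le\frac1w+\vartheta+C\sqrt{\frac{K\vartheta}w}\to0 .$$
Theorem 2 gives the upper bound.

In the third case, give each device its own coordinate and evaluate $f$ at the received signs. The signs are wrong independently with a probability $p\to0$, so the risk is $2-2(1-2p)^2\to0$. ∎

With perfect alignment, $d=1$ would already give vanishing risk at a sufficiently high SNR. Both thresholds are therefore caused by misalignment.

## VI. Conclusion

Under residual misalignment, a sum-fusion network of sublinear effective width recovers a spectral truncation of the label, with order-$q$ interactions attenuated by $\rho^q$. An explicit embedding attains this limit for regression and recognition.

The results concern many devices with independent, identically distributed gains. They do not constrain the experiment of [1], where $K=3$ and $d=100$. The constants deteriorate as the gain variance tends to zero, and the widths in Theorem 3 match only up to a tolerance-dependent factor. We have not shown that gradient training finds the spectral embedding.

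## Appendix

### A. Proof of Lemma 1

For $k\notin J$, let $\bar e_k(J)$ be the mean of $e_k$ over the candidates. A device joins $I$ and $J$ with equal probability, so
$$\mathbb E\sum_{k\in I}\bar e_k(J)=\mathbb E\sum_{k\in J}\bar e_k(J\setminus k).$$
We bound the last sum for each fixed $J$.

*Aware head.* Given $W_J$, the quantity $\mathsf H(p_{J\setminus k},A_k\Delta_k)$ is the squared Hellinger distance between the laws of $N_J$ under $X_k=x_k^+$ and $X_k=x_k^-$. Compare both with the law of $N_J$ given only $W_J$, and bound squared Hellinger distance by relative entropy. This gives $\bar e_k(J\setminus k)\le4\,\mathrm I(X_k;N_J\mid W_J)$. By independence of the views and the Gaussian capacity bound, the sum is at most
$$4\,\mathrm I(X_J;N_J\mid W_J)\le2d\log(1+\Gamma).$$

*Blind head.* The triangle inequality gives $\bar e_k(J\setminus k)\le4\,\mathbb E\mathsf H(p_{J\setminus k},A_k\psi_k(X_k))$.

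Let $[a_*,a_*+\ell]$ be the interval in Assumption 1. The law of $A$ is a mixture giving weight $\pi_0=\gamma\ell/2$ to the density $p_0(a)=\frac2\ell\sin^2(\pi(a-a_*)/\ell)$ on this interval. The derivative of $\sqrt{p_0}$ has $L^2$ norm $\pi/\ell$, so $\mathsf H(p_0,t)\le\pi^2t^2/\ell^2$.

Let $J_0\subseteq J$ contain the devices whose gains come from $p_0$. Condition on the views, on $J_0$, and on the other gains. By convexity, this can only increase the expected distance. Write $\psi_j=\psi_j(X_j)$. Among representations $\psi_k=\sum_{j\in J_0\setminus k}t_j\psi_j+\sigma z$, the least value of $\sum_jt_j^2+\|z\|^2$ is
$$\tau_k=\psi_k^\top\Big(\sigma^2I+\sum_{j\in J_0\setminus k}\psi_j\psi_j^\top\Big)^{-1}\psi_k .$$

Shifting these gains by $A_kt_j$ and the noise by $A_k\sigma z$ shifts $N_{J\setminus k}$ by $A_k\psi_k$. Squared Hellinger distance is subadditive on products and contracts under maps. The conditional distance is thus at most $\min\{2,C\tau_k\}\le C\tau_k/(1+\tau_k)$.

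For $k\in J_0$, the Sherman–Morrison formula gives
$$\frac{\tau_k}{1+\tau_k}=\psi_k^\top\Big(\sigma^2I+\sum_{j\in J_0}\psi_j\psi_j^\top\Big)^{-1}\psi_k,$$
and these numbers sum to at most $d$. Since $\tau_k$ is independent of the event $k\in J_0$, we get $\sum_{k\in J}\mathbb E[\tau_k/(1+\tau_k)]\le d/\pi_0$. ∎

### B. Proof of Lemma 2

*Step 1: an inequality for one device.* Let $p$ be a positive density on $\mathbb R^d$, let $\mu$ be a measurable real function, and let $\Delta\in\mathbb R^d$ and $c\in\mathbb R$. Put $p_a=p(\cdot+a\Delta)$ and $\bar p_a=2pp_a/(p+p_a)$. We claim that
$$\mathbb E\int\big[cu(A)+\mu(\nu)-\mu(\nu+A\Delta)\big]^2\bar p_A(\nu)\,d\nu\ \ge\ c^2\big(1-\rho-C\,\mathbb E\mathsf H(p,A\Delta)\big). \tag{7}$$

Assumption 1 gives $\mathbb E(1-\cos At)\ge c_0\min\{1,t^2\}$ for some $c_0\in(0,1]$. Since $\mathbb E[Au(A)]=0$, we also have
$$|\mathbb E[u(A)\sin At]|\le(1+|\lambda|)\min\{1,t^2\}.$$
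The claim is trivial for $c=0$. By rescaling $c$ and $\mu$ together, we may assume that $c=c_0/(2+2|\lambda|)$. Then $\alpha=cu(A)$ satisfies $|\alpha|\le1$ and $\alpha\cot\alpha\ge1/2$. For every real $t$, it follows that
$$\mathbb E\Big[\frac\alpha{\sin\alpha}\big(\cos\alpha-\cos(\alpha-At)\big)\Big]=\mathbb E[\alpha\cot\alpha\,(1-\cos At)]-\mathbb E[\alpha\sin At]\ge0. \tag{8}$$

Let $z$ be the bracket in (7). The function $\arccos^2$ is convex on $[-1,1]$, and its tangent at $\cos\alpha$ gives
$$z^2\ge\arccos^2(\cos z)\ge\alpha^2+\frac{2\alpha}{\sin\alpha}(\cos\alpha-\cos z).$$
The right side has absolute value at most $6$. Moreover, $0\le\sqrt{pp_a}-\bar p_a\le(\sqrt p-\sqrt{p_a})^2$ and $\int\sqrt{pp_a}=1-\mathsf H(p,a\Delta)/2$. Hence
$$\int z^2\bar p_A\ge\alpha^2+\frac{2\alpha}{\sin\alpha}\Big(\cos\alpha-\int\sqrt{pp_A}\cos z\Big)-8\mathsf H(p,A\Delta). \tag{9}$$

The function $\zeta=\sqrt p\,e^{i\mu}$ has unit $L^2$ norm. Plancherel's theorem gives
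$$\int\sqrt{pp_A}\cos z=\int\cos\big(\alpha-A\langle\xi,\Delta\rangle\big)\,|\hat\zeta(\xi)|^2d\xi .$$
The probability density $|\hat\zeta|^2$ does not depend on $A$. By (8), the middle term of (9) therefore has nonnegative expectation. Since $\mathbb E\alpha^2=c^2(1-\rho)$, this proves (7).

*Step 2: revealing the signs.* Number $I$ as $1,\dots,m$. Put $\Xi=\sum_kc_ku(A_k)s_k$ and $\Xi_k=\mathbb E[\Xi\mid O',s_1,\dots,s_k]$. Fix $k$, and let $N=N_{\{k+1,\dots,m\}\cup J}$ and $W=(A_{k+1},\dots,A_m,W_J)$. Independence gives
$$\Xi_k=\sum_{j\le k}c_ju(A_j)s_j+\mu(N,W),$$
where the function $\mu$ does not depend on $A_k$.

Before $s_k$ is revealed, we observe $N+A_k\psi_k(X_k)$. The two possibilities for $(s_k,N)$ have the form $(+1,\nu)$ and $(-1,\nu+A_k\Delta_k)$. With $p$ the density of $N$ given $W$, the two-point variance formula gives
$$\|\Xi_k-\Xi_{k-1}\|_2^2=\frac14\,\mathbb E\int\big[2c_ku(A_k)+\mu(\nu,W)-\mu(\nu+A_k\Delta_k,W)\big]^2\bar p_{A_k}(\nu)\,d\nu .$$

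The density $p$ is a convolution of $p_J$ with a probability measure, so $\mathsf H(p,v)\le\mathsf H(p_J,v)$. By (7), the increment is at least $c_k^2(1-\rho-Ce_k)$. Subtracting the orthogonal increments from $\|\Xi\|_2^2=(1-\rho)\sum_kc_k^2$ gives the stated bound on $\|\Xi_0\|_2^2$. ∎

### C. Proof of Theorem 1

We may treat each component of $f$ separately, keeping the common matrix $G$. We may also assume $D\vartheta\le1$, since otherwise the claims follow from (2) and (3). If $D=0$, the observation is independent of the views and (5) is immediate. Put $\tilde f=\sum_q\tilde{\mathcal I}_q(f_q)$.

*Step 1: symmetrization.* Fix a split and consider $\Xi=\sum_{k\in I}b(A_k)g_k(X_k)$ for a bounded function $b$. Each $g_k$ has mean zero in $X_k$ and may depend on the outside views and gains.

The unused candidates are independent of the actual views, gains, and noise. Subtracting the same expression evaluated at them therefore leaves $\mathbb E[\Xi\mid O]$ unchanged. With $c_k=g_k(x_k^+)-g_k(x_k^-)$, conditional Jensen gives
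$$\|\mathbb E[\Xi\mid O]\|_2\le\Big\|\mathbb E\Big[\sum_{k\in I}c_kb(A_k)s_k\,\Big|\,O',\text{ candidates, outside}\Big]\Big\|_2. \tag{10}$$
The outside variables are independent of the signs, the candidates, and $O'$ jointly.

*Step 2: replacing $f$ by $\tilde f$.* We have $f-\tilde f=\sum_S(1-\prod_{j\in S}\lambda A_j)f_S$, and
$$1-\prod_{j\in S}\lambda A_j=\sum_{k\in S}u(A_k)\,\omega_{S,k},\qquad \omega_{S,k}=\int_0^1\prod_{j\in S\setminus k}\big(1-tu(A_j)\big)\,dt .$$
Since $\mathbb E(1-tu(A))^2\le1-(1-\rho)t$, Minkowski's inequality gives $\|\omega_{S,k}\|_2\le2/((1-\rho)|S|)$.

Consider the band $2^i\le|S|<2^{i+1}$, and split the devices with $\beta=2^{-i-2}$. Take $b=u$ and
$$g_k=\sum_S\frac{\omega_{S,k}f_S}{\beta(1-2\beta)^{|S|-1}},$$
where $S$ ranges over the sets in the band that contain $k$ and whose other members are outside. The average of $\Xi$ over splits is exactly this band of $f-\tilde f$.

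The multipliers of $f_S$ in $g_k$ depend only on the gains and have $L^2$ norm at most $C$. For fixed candidates, the differences $f_S(x_k^+,\cdot)-f_S(x_k^-,\cdot)$ are the orthogonal Hoeffding components of $f(x_k^+,\cdot)-f(x_k^-,\cdot)$. Thus Assumption 2 gives $\mathbb E_{\rm outside}\,c_k^2\le C/K$.

The exposures do not depend on the outside variables. By (10) and Lemmas 1 and 2, each band therefore contributes at most $C\sqrt{D/K}$ to $\|\mathbb E[f-\tilde f\mid O]\|_2$.

By (3), the terms with $|S|\ge K/D$ have total norm at most $L\sqrt{D/K}$. Summing the remaining bands gives
$$\|\mathbb E[f-\tilde f\mid O]\|_2\le C\sqrt{D/K}\,\log(2+K/D)\le C(D\vartheta)^{1/4}. \tag{11}$$

*Step 3: replacing $\tilde f$ by $f^\vartheta$.* Fix $q\ge1$ and put $\Pi^\perp=I_n-\Pi$. Telescoping over the slots, and using the symmetry of $f_q$ and $\tilde{\mathcal I}_q$, gives
$$\tilde{\mathcal I}_q(f_q-\Pi^{\otimes q}f_q)=q\,\tilde{\mathcal I}_q(T),\qquad T=(\Pi^\perp\otimes\Lambda)f_q .$$
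Here $\Lambda=\frac1q\sum_{j=1}^q\Pi^{\otimes(j-1)}\otimes I_n^{\otimes(q-j)}$ is a contraction.

Split the devices with $\beta=1/(4q)$. Let $\Xi$ retain the terms of $\tilde{\mathcal I}_q(T)$ with $k_1\in I$ and $k_2,\dots,k_q$ outside. Each term is retained with the same probability $\beta(1-2\beta)^{q-1}\ge1/(8q)$. We can write $\Xi=\sum_{k\in I}\lambda A_k\langle g,\chi_k\rangle$, where the vector $g\in\mathbb R^n$ depends only on outside variables. By (2) and $F_qF_q^\top\preceq G$,
$$H:=\mathbb E_{\rm outside}\,gg^\top\preceq\rho^{q-1}\Pi^\perp G\Pi^\perp. \tag{12}$$

Fix the candidates. For $k,l\in I$, define
$$v_k=\chi_k(x_k^+)-\chi_k(x_k^-),\quad m_k=A_k\mathbb E[s_k\mid O'],\quad \Sigma_{kl}=\mathbb Em_km_l,\quad \hat H_{kl}=v_k^\top Hv_l .$$
The vectors $m$ and $g$ are independent. The square of the right side of (10) is thus the mean of $\lambda^2\operatorname{tr}(\Sigma\hat H)$ over the candidates. We bound the two matrices separately.

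Conditional Jensen gives $\Sigma\preceq I$. Revealing all signs other than $s_k$ gives, with $p'=p_J(\cdot+A_k\Delta_k)$,
$$\Sigma_{kk}\le\mathbb E\int\frac{(p_J-p')^2}{2(p_J+p')}\le e_k .$$
Averaging over splits and candidates, Lemma 1 yields $\mathbb E\|\Sigma\|_F^2\le\mathbb E\operatorname{tr}\Sigma\le CD$.

The $v_k$ are independent, with covariance twice the identity on their own blocks. The off-diagonal entries of $\hat H$ therefore contribute at most $4\|H\|_F^2$ to $\mathbb E\|\hat H\|_F^2$. By (3) and (12),
$$\|H\|_F^2\le\|H\|_{\rm op}\operatorname{tr}H\le\rho^{2q-2}\vartheta L^2,\qquad \hat H_{kk}\le4\rho^{q-1}L^2/K .$$
Since $1/K\le\vartheta$, we obtain $\mathbb E\|\hat H\|_F^2\le C\rho^{2q-2}\vartheta$.

Cauchy–Schwarz now gives $\mathbb E\operatorname{tr}(\Sigma\hat H)\le C\rho^{q-1}\sqrt{D\vartheta}$. Averaging $\Xi$ over splits, we conclude that
$$\big\|\mathbb E[\tilde{\mathcal I}_q(f_q-\Pi^{\otimes q}f_q)\mid O]\big\|_2\le Cq^2\rho^{(q-1)/2}(D\vartheta)^{1/4}.$$
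This is summable in $q$ because $\rho<1$. Together with (11), it proves (5).

*Step 4: the two tasks.* For regression, center $f$ and put $s^2=\sum_{q\ge1}\rho^q\|\Pi^{\otimes q}f_q\|^2\le L^2$. By (2) and (5), $\|\mathbb E[f\mid O]\|_2\le s+C(D\vartheta)^{1/4}$. The least risk is $\|f\|_2^2-\|\mathbb E[f\mid O]\|_2^2$, which gives the first consequence.

For recognition, the maximum of the coordinates is convex and 1-Lipschitz. Hence $\mathrm{Acc}(O)\le\mathcal A(\vartheta)+\|\mathbb E[f-f^\vartheta\mid O]\|_2$. ∎

### D. Proof of Theorem 2

If $r(\vartheta)=0$, the constant head $\mathbb Ef$ suffices. Otherwise, rescale the received signal so that (6) holds exactly and $\sigma^2=\mathbb EA^2/\Gamma$. Put $Y_k=\lambda A_kU^\top\chi_k$ and $Y_0=\lambda Z$, so that $\lambda R=\sum_{k=0}^KY_k$. Since $\Pi\preceq G/\vartheta$, (3) gives
$$\sum_{k\ge1}\mathbb EY_kY_k^\top=\rho I,\qquad \|Y_k\|^2\le\kappa:=\frac{\lambda^2L^2}{K\vartheta}\quad(k\ge1). \tag{13}$$
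We take $b$ large enough that $\kappa\le1$ and $\sigma\le1$.

For a centered random vector $Y$, let the Appell tensor $\mathsf W_m(Y)$ be the $m$th derivative at $t=0$ of $e^{\langle t,Y\rangle}/\mathbb Ee^{\langle t,Y\rangle}$. It is a polynomial in $Y$, it has mean zero for $m\ge1$, and $\mathsf W_1(Y)=Y$. With $T_q=(U^\top)^{\otimes q}f_q$, define, componentwise,
$$\phi(R)=\sum_{q=0}^{q_0}\frac{\langle T_q,\mathsf W_q(\lambda R)\rangle}{\sqrt{q!}} .$$

The generating function factorizes over independent summands. Thus $\mathsf W_q(\lambda R)$ is the sum of the products $\bigotimes_i\mathsf W_{|B_i|}(Y_{k_i})$, over partitions $\{B_1,\dots,B_j\}$ of the $q$ slots and distinct indices $k_1,\dots,k_j\in\{0,\dots,K\}$. The terms with only singleton blocks and no index $0$ contribute exactly $\tilde{\mathcal I}_q(\Pi^{\otimes q}f_q)$ to $\phi$. We bound the remaining terms.

For $k\ge1$, the tensor $\mathsf W_m(Y_k)$ is a linear combination of conditional expectations of products $y_1\otimes\cdots\otimes y_m$, in which each $y_i$ is distributed as $Y_k$. The coefficients depend only on $m$. For a tensor $V$, write $V(y_1)$ for its contraction with $y_1$ in the first slot. Then
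$$\langle V,y_1\otimes\cdots\otimes y_m\rangle^2\le\kappa^{m-1}\|V(y_1)\|^2 .$$
By (13), and by the Hermite isometry for the Gaussian vector $Y_0$,
$$\sum_{k\ge1}\operatorname{Cov}\mathsf W_m(Y_k)\preceq C_m\kappa^{m-1}I,\qquad \operatorname{Cov}\mathsf W_m(Y_0)\preceq m!\,(\lambda\sigma)^{2m}I. \tag{14}$$

Fix a partition and the block, if any, assigned to index $0$. Terms with different index sets are orthogonal, and at most $q!$ terms share an index set. Their sum, paired with $T_q$, therefore has second moment at most $q!\|T_q\|^2$ times the product of the bounds (14) over the blocks.

Every remaining term has a block of size at least two or a block assigned to the noise. Using (2) for the orders above $q_0$, we obtain
$$\|\phi(R)-f^\vartheta\|_2\le C_{q_0}(\sqrt\kappa+\sigma)+L\rho^{(q_0+1)/2}.$$
The constants do not depend on the width. Choosing first $q_0$ and then $b$ makes the right side arbitrarily small. Finally, (2) gives $\|f-f^\vartheta\|_2^2\le\mathcal R(\vartheta)\le L^2$, and the risk bound follows from the triangle inequality. ∎

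### E. Proof of Theorem 3

We have $\int_0^\infty r(t)\,dt=\operatorname{tr}G\le L^2$. Hence the interval $[1/(BD_0),\,1/(\sqrt BD_0)]$ contains a threshold $\vartheta$ with $\vartheta r(\vartheta)\le2L^2/\log B$. For this threshold,
$$D_0\vartheta\le B^{-1/2},\qquad K\vartheta\ge B,\qquad r(\vartheta)\le L^2BD_0 .$$
For large $B$, Theorem 1 gives part 1, and Theorem 2 gives the risk bound in part 2.

For the accuracy bound, apply (5) to the spectral embedding itself, whose effective width is $r(\vartheta)$. With $\phi$ from Theorem 2,
$$\begin{aligned}\|\mathbb E[f\mid R]-f^\vartheta\|_2&\le\|\mathbb E[f-f^\vartheta\mid R]\|_2+\|\mathbb E[f^\vartheta\mid R]-f^\vartheta\|_2\\&\le C(\log B)^{-1/4}+\|\phi(R)-f^\vartheta\|_2 .\end{aligned}$$
This is at most $\epsilon$ for large $B$. Since the maximum is 1-Lipschitz, $\mathrm{Acc}(R)\ge\mathcal A(\vartheta)-\epsilon$. ∎
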